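# A Short Analysis of Private Triangle Counting in Directed Graphs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A directed graph contains two kinds of triangles, *cycle* and *flow* triangles. Wei, Liu, Zhang, Gao, and Xu gave a two-round algorithm that releases both counts to an untrusted server. Their main result is that the algorithm satisfies edge local differential privacy and that, when no out-degree exceeds the projection degree $d$, it is unbiased and obeys explicit variance bounds. This paper gives a short proof of that result for the same algorithm. We write each user's estimate as a sum of terms lying in one interval of length one. Privacy follows by counting the terms that involve one out-neighbor, and the variance bounds follow by counting the terms that involve one noisy bit. The proof also lowers their sensitivity bound and saves a factor $d$ in one term of their cycle variance bound. A similar count proves the guarantees of their algorithm for a trusted server.

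## 1 INTRODUCTION

Following, citing, and voting are one-way relations, and directed graphs are their natural model. Three vertices of such a graph can form a *cycle triangle*, with edges $i\to j$, $j\to k$, $k\to i$, or a *flow triangle*, with edges $i\to j$, $i\to k$, $j\to k$. The two counts describe how a network clusters, but their exact values can reveal individual edges.

**Edge Differential Privacy.** Wei et al. [10] release the counts of an $n$-vertex graph in two settings. A trusted server holds the graph and perturbs its answer (edge-CDP). An untrusted server receives only messages that the users have already perturbed (edge-LDP). In both settings, a random *projection* cuts each out-neighbor list down to at most $d$ entries.

**The Local Algorithm and Its Analysis.** The main result of [10] is the privacy and utility guarantee for the untrusted server (Theorems 5.1–5.5 there). Each user combines six subgraph counts, and Appendices B–E of [10] analyze these counts individually. Unbiasedness is proved by classifying vertex triples. Sensitivity is bounded by cases on the degree. The variance of the cycle estimate is split into three variances and three covariances, and the flow estimate is treated separately.

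**Our Approach.** The six counts arise from multiplying out two sums of centered noisy bits and their products. We leave these sums unexpanded. Every term then lies in $[-p,1-p]$, where $p$ is the probability of flipping a bit. Inserting, deleting, or exchanging an out-neighbor therefore moves each affected term by at most one, so the three operations need no separate treatment. For the variance, two terms are independent unless they share a bit. Both bounds thus reduce to counting terms.

Our contributions are as follows.

- We reprove the main result of [10] as Theorem 5.1. Privacy holds on all inputs. As in [10], the utility statements assume out-degrees at most $d$.
- The proof lowers the sensitivity bound from $2(n-2)+2d$ to $n+2d-2$. It also replaces the term $n^3d^2$ in the cycle variance bound by $n^3d$.
- We prove the centralized guarantees, including the case where projection turns an edge insertion into an exchange of two edges.

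**Roadmap.** Section 2 discusses earlier work, and Section 3 fixes notation. Section 4 treats the centralized algorithm. Section 5, which does not depend on Section 4, proves the main theorem. Section 6 concludes.

## 2 RELATED WORK

**Triangle Counting with Local Privacy.** Imola et al. [8] introduced the two-round scheme of randomized response, projection, and Laplacian noise for undirected graphs. In [9] they traced its variance to triangles that share a noisy edge. Wei et al. [10] designed the directed algorithms studied here. Eden et al. [6] observed, for a one-round algorithm, that debiasing every bit at the outset removes the need for auxiliary subgraph counts. Our first step applies their idea to the estimator of [10].

The closest utility analysis is that of Guo et al. [7]. They express undirected analogues of both estimators through a debiased adjacency matrix $\hat A$, give exact mean squared errors in terms of the square of the true adjacency matrix, and describe an extension to directed cycles. Their bound on the randomized-response error of the cycle estimator is sharper than ours on sparse graphs. Their private versions use clipping and an additional privacy framework. The theorem of [10] turns out to need neither the exact formulas nor that machinery. Chen and Peng [3] obtain better accuracy on undirected graphs with different interactive algorithms. For their two-round algorithm, they expand the error in noise monomials and count the pairs that contribute to the variance.

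**Projection and Second Moments.** Blocki et al. [2] used the stability of truncating adjacency lists in a fixed order. Bounding a variance by the number of dependent pairs is the standard second moment method [1, Chapter 4]. We claim none of these tools as new. Our contribution is to combine them with the unit-interval observation, so that one formula gives all the guarantees of the local algorithm.

## 3 PRELIMINARIES

Let $G$ be a loopless directed graph on $[n]=\{1,\dots,n\}$, where $n\ge3$. Put $\lambda_{ij}=1$ if $(i,j)$ is an edge and $\lambda_{ij}=0$ otherwise. User $i$ holds the out-neighbor list $\lambda_i=(\lambda_{ij})_j$. The triangle counts are

$$f_{c\triangle}=\frac13\sum_{i,j,k}\lambda_{ij}\lambda_{jk}\lambda_{ki},\qquad f_{f\triangle}=\sum_{i,j,k}\lambda_{ij}\lambda_{ik}\lambda_{jk}.$$

Throughout, $\sum_{i,j,k}$ ranges over ordered triples of distinct vertices. We write $f_\triangle=(f_{c\triangle},f_{f\triangle})$.

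### 3.1 Edge-CDP and Edge-LDP

A randomized algorithm $\mathcal A$ is *$\epsilon$-private* if $\Pr[\mathcal A(D)\in O]\le e^\epsilon\Pr[\mathcal A(D')\in O]$ for all neighboring inputs $D,D'$ and all events $O$.

**Definition 3.1.** An algorithm satisfies *$\epsilon$-edge-CDP* if it is $\epsilon$-private for graphs differing in one edge. A protocol satisfies *$\epsilon$-edge-LDP* if, whatever the other users send, each user's messages are jointly $\epsilon$-private for out-neighbor lists differing in one bit.

### 3.2 Standard Mechanisms

We use three textbook facts [4, 5, 11].

- **Randomized response.** Flipping each bit independently with probability $1/(e^\epsilon+1)$ is $\epsilon$-private.
- **Laplacian mechanism.** If $\|g(D)-g(D')\|_1\le\Delta$ for all neighbors $D,D'$, then adding independent $\mathrm{Lap}(\Delta/\epsilon)$ noise to each coordinate of $g$ is $\epsilon$-private. The distribution $\mathrm{Lap}(b)$ has mean $0$ and variance $2b^2$.
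- **Composition.** If a first message is $\epsilon_1$-private, and a second is $\epsilon_2$-private for every value of the first, then the pair is $(\epsilon_1+\epsilon_2)$-private.

Averaging the defining inequality also shows that a mixture of $\epsilon$-private algorithms, chosen independently of the input, is $\epsilon$-private.

### 3.3 Graph Projection

Fix an integer $d\ge0$, called $\tilde d_{max}$ in [10]. Projection keeps a uniformly random set of $d$ out-neighbors of a vertex, or all of them if there are fewer.

Equivalently, the vertex draws a uniformly random order $\pi$ of $[n]$, independently of its list. It sorts its out-neighbors by $\pi$, appends $d$ blanks, and stores the first $d$ entries in $d$ *slots*. The arrangement of the slots is immaterial.

**Lemma 3.2.** *For fixed $\pi$, the projections of two neighboring lists can be arranged to differ in at most one slot.*

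*Proof.* Inserting an entry into the sorted sequence either leaves the first $d$ entries unchanged, or brings in the new entry and pushes out the $d$-th. In the latter event, put the new entry in the vacated slot. □

## 4 DIRECTED TRIANGLE COUNTING WITH EDGE-CDP

### 4.1 The Centralized Algorithm

Let $d\ge1$ and $\epsilon>0$. The server projects every list to obtain a graph $\tilde G$. It releases $f_\triangle(\tilde G)$ with independent $\mathrm{Lap}((n+3d-4)/\epsilon)$ noise in each coordinate.

### 4.2 Sensitivity Analysis

**Theorem 4.1.** *Fix the projection orders. For all neighboring graphs $G,G'$,*

$$\|f_\triangle(\tilde G)-f_\triangle(\tilde G')\|_1\le n+3d-4.$$

*If $2\le d\le n-2$, equality holds for some neighboring pair with out-degrees at most $d$.*

*Proof.* By Lemma 3.2, $\tilde G$ and $\tilde G'$ agree outside one slot of one vertex $u$. Blank that slot to obtain a graph $K$. Filling it with a vertex $v$ creates:

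- at most $d$ cycle triangles, since the third vertex is an out-neighbor of $v$;
- at most $2(d-1)$ flow triangles $(u,v,w)$ or $(u,w,v)$, since $w$ occupies another slot of $u$;
- at most $n-2$ flow triangles $(w,u,v)$.

Both count vectors therefore lie in the rectangle $f_\triangle(K)+[0,d]\times[0,n+2d-4]$, whose $\ell_1$-diameter is $n+3d-4$.

For equality, let all vertices other than $u,v$ point to both $u$ and $v$. Let $v$ point to $d$ of them, and let $u$ point to $d-1$ of these $d$. Adding $(u,v)$ attains all three bounds. □

Outside the range $2\le d\le n-2$, the value $n+3d-4$ in [10, Theorem 4.1] is only an upper bound. For $d=1$ there are no flow triangles, and for $d\ge n-1$ the trivial bound $4(n-2)$ is smaller.

### 4.3 Algorithm Analysis

**Theorem 4.2.** *The centralized algorithm satisfies $\epsilon$-edge-CDP. If all out-degrees are at most $d$, each released count is unbiased and has variance $2(n+3d-4)^2/\epsilon^2$.*

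*Proof.* For fixed orders, apply Theorem 4.1 and the Laplacian mechanism, and then average over the orders. Under the degree assumption $\tilde G=G$, so the only error is the Laplacian noise. □

## 5 DIRECTED TRIANGLE COUNTING WITH EDGE-LDP

### 5.1 The Local Algorithm and the Main Theorem

Let $d\ge0$ and $\epsilon_1,\epsilon_2>0$, and put

$$p=\frac1{e^{\epsilon_1}+1},\qquad q=1-2p,\qquad \Delta=2(n-2)+2d.$$

The algorithm of [10] runs in two phases.

**Phase 1: Noisy Graph Generation.** User $i$ flips each bit $\lambda_{ij}$, $j\ne i$, independently with probability $p$. The server publishes the resulting bits $\bar\lambda_{ij}$.

**Phase 2: Local Estimation.** User $i$ projects her true list to a set $N_i$ and computes six counts.

- There are $l_i$ pairs $(j,k)$ with $j\in N_i$ and $k\notin\{i,j\}$. Of these, $t_i^{(1)}$ have $\bar\lambda_{jk}=1$, $t_i^{(2)}$ have $\bar\lambda_{ki}=1$, and $t_i$ have both.
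- There are $s_i$ ordered pairs of distinct $j,k\in N_i$. Of these, $r_i$ have $\bar\lambda_{jk}=1$.

She forms

$$wc_i=t_i-pt_i^{(1)}-pt_i^{(2)}+p^2l_i,\qquad wf_i=r_i-ps_i,$$

adds independent $\mathrm{Lap}(\Delta/\epsilon_2)$ noise to each, and sends the results $\widehat{wc}_i,\widehat{wf}_i$. The server outputs

$$\hat f_{c\triangle}=\frac1{3q^2}\sum_i\widehat{wc}_i,\qquad \hat f_{f\triangle}=\frac1q\sum_i\widehat{wf}_i.$$

**Theorem 5.1 (Main theorem).**

*(a) The algorithm satisfies $(\epsilon_1+\epsilon_2)$-edge-LDP.*

*(b) If all out-degrees are at most $d$, then $\mathbb E[\hat f_{c\triangle}]=f_{c\triangle}$ and $\mathbb E[\hat f_{f\triangle}]=f_{f\triangle}$.*

*(c) Under the same assumption,*

$$\mathbb V[\hat f_{c\triangle}]\le\frac{n^3d+2n\Delta^2/\epsilon_2^2}{9q^4},\qquad \mathbb V[\hat f_{f\triangle}]\le\frac{p(1-p)n^2d^2+2n\Delta^2/\epsilon_2^2}{q^2}.\tag{1}$$

*In particular, if also $d\le n$, then*

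$$\begin{aligned}\mathbb V[\hat f_{c\triangle}]&=O\!\left(\frac{e^{4\epsilon_1}}{(e^{\epsilon_1}-1)^4}\,n^3\Big(d+\frac1{\epsilon_2^2}\Big)\right),\\ \mathbb V[\hat f_{f\triangle}]&=O\!\left(\frac{e^{\epsilon_1}}{(e^{\epsilon_1}-1)^2}\,n^2\Big(d^2+\frac{e^{\epsilon_1}n}{\epsilon_2^2}\Big)\right).\end{aligned}\tag{2}$$

Parts (a), (b), and (c) give Theorems 5.3, 5.4, and 5.5 of [10]. The last of these has $d^2$ in place of $d$ in the cycle bound.

The condition $d\le n$ excludes no graph, since out-degrees are less than $n$. It is left implicit in [10], and some such condition is necessary. With $n,\epsilon_1$ fixed and $\epsilon_2=1/d$, the Laplacian noise alone has variance of order $d^4$, whereas the asymptotic bounds of [10] have order $d^2$. The bounds (1) hold for every $d$.

### 5.2 Local Estimation as a Sum of Bounded Terms

Put $y_{jk}=\bar\lambda_{jk}-p$ for distinct vertices $j,k$. Put $y_{jk}=0$ if $j=k$ or either index is a blank. Let $x_1,\dots,x_d$ be the contents of user $i$'s slots. Since

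$$(\bar\lambda_{jk}-p)(\bar\lambda_{ki}-p)=\bar\lambda_{jk}\bar\lambda_{ki}-p\bar\lambda_{jk}-p\bar\lambda_{ki}+p^2,$$

the definitions in Phase 2 read

$$wc_i=\sum_{a=1}^d\sum_{k=1}^n y_{x_ak}\,y_{ki},\qquad wf_i=\sum_{\substack{a,b=1\\a\ne b}}^d y_{x_ax_b}.\tag{3}$$

Each $y_{jk}$ lies in $I=[-p,1-p]$. Because $p\le\frac12$, a product of two numbers in $I$ lies in $[-p(1-p),(1-p)^2]\subseteq I$. Hence **every term of (3) lies in $I$, an interval of length one.**

### 5.3 Algorithm Analysis

**Privacy Analysis.** We count the terms that involve one slot.

*Proof of Theorem 5.1(a).* Fix the noisy graph and user $i$'s order $\pi$. By Lemma 3.2, changing one bit of her list changes at most one slot. A slot occurs in $n+2(d-1)$ terms of (3), and each of these moves by at most one. Hence

$$|wc_i-wc_i'|+|wf_i-wf_i'|\le n+2d-2\le\Delta.\tag{4}$$

Her second message is therefore $\epsilon_2$-private, and it remains so after averaging over $\pi$. Her first message is $\epsilon_1$-private by randomized response. Composition completes the proof. □

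Inequality (4) contains the sensitivity bound of [10, Theorem 5.2]. It also shows that $\Delta$ could be lowered to $n+2d-2$.

**Utility Analysis.** Suppose all out-degrees are at most $d$, so that projection removes nothing. Summing (3) over the users gives

$$C:=\sum_i wc_i=\sum_{i,j,k}\lambda_{ij}\,y_{jk}\,y_{ki},\qquad F:=\sum_i wf_i=\sum_{i,j,k}\lambda_{ij}\lambda_{ik}\,y_{jk}.\tag{5}$$

The variables $y_{jk}$, $j\ne k$, are independent, with mean $q\lambda_{jk}$ and variance $p(1-p)$.

*Proof of Theorem 5.1(b).* Taking expectations term by term in (5) gives $\mathbb E[C]=3q^2f_{c\triangle}$ and $\mathbb E[F]=qf_{f\triangle}$. The Laplacian noise has mean zero. □

For the variance, we count the terms that involve one noisy bit.

*Proof of Theorem 5.1(c).* Consider a sum of at most $M$ terms, each of variance at most $\sigma^2$ and each sharing a noisy bit with at most $D$ terms, itself included. Terms with no common bit are independent, and every covariance is at most $\sigma^2$. The sum therefore has variance at most $MD\sigma^2$. We apply this to the terms of (5) with nonzero coefficient.

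The sum $C$ has at most $n^2d$ such terms. Each lies in $I$, so its variance is at most $\frac14$. Each contains two bits, and a bit occurs in at most $2n$ terms: it is the first or the second factor, and one index remains free. Thus

$$\mathbb V[C]\le n^2d\cdot4n\cdot\tfrac14=n^3d.$$

The sum $F$ has at most $nd^2$ such terms. Each is a single variable $y_{jk}$, which occurs in at most $n$ terms. Thus

$$\mathbb V[F]\le nd^2\cdot n\cdot p(1-p).$$

The independent Laplacian noise adds $2n\Delta^2/\epsilon_2^2$ to each variance. Dividing by $9q^4$ and $q^2$, respectively, gives (1). Finally, (2) follows from

$$\frac1q\le\frac{2e^{\epsilon_1}}{e^{\epsilon_1}-1},\qquad \frac{p(1-p)}{q^2}=\frac{e^{\epsilon_1}}{(e^{\epsilon_1}-1)^2},\qquad \Delta\le4n\ \text{ for } d\le n.\qquad\square$$

## 6 CONCLUSION

We have given short proofs of the privacy and utility guarantees for the two algorithms of Wei et al. For the local algorithm, all three guarantees come from formula (3). Its terms have the right means, a slot affects $n+2d-2$ of them, and a noisy bit affects $O(n)$ of them over all users. Since the algorithms are unchanged, the complexity analysis and experiments of [10] are unaffected.
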